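# Private Everlasting Prediction: The Three-Halves Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then classifies an unending stream of queries, with differential privacy for both the sample and the queries. The general construction of Naor et al. (2023) needs a sample growing as $\varepsilon^{-2}$ in the privacy parameter, as does the construction of Stemmer (2024) for thresholds and rectangles. For a single query, the optimal growth is $\varepsilon^{-1}$. We close this gap for axis-aligned rectangles in $\mathbb R^d$: at error $\alpha$, the sample complexity is $\tilde\Theta(d/(\alpha\varepsilon^{3/2}))$. The upper bound is attained by an efficient algorithm that also tolerates poisoned queries. The $\varepsilon^{-3/2}$ lower bound holds for every class of infinite Littlestone dimension. Hence, everlasting prediction has nearly linear cost in $1/\varepsilon$ exactly for the online learnable classes.

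## 1 Introduction

Some elementary concept classes, including thresholds on the real line, cannot be learned with differential privacy (Alon et al., 2019). One way around this is to keep the classifier hidden and release only its predictions. For a class of VC dimension $v$, one private prediction requires $\tilde\Theta(v/(\alpha\varepsilon))$ examples (Dwork & Feldman, 2018).

A deployed classifier must answer many queries. Naor et al. (2023) showed that a finite sample can support infinitely many, provided that the predictor retrains on the queries it receives. The queries must then be protected as well. The resulting task is called *private everlasting prediction*.

For most statistical tasks, the dependence on $\varepsilon$ is at worst linear, since one can run an algorithm with constant privacy parameter on a random $\varepsilon$-fraction of the data. That argument fails here, because every query must be answered. The known predictors for thresholds pay $\varepsilon^{-2}$, and to our knowledge no lower bound above the single-query rate has been shown.

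| Result | Queries | Class | Sample size |
|---|---|---|---|
| Dwork & Feldman (2018) | one | VC dimension $v$ | $\tilde\Theta(v/(\alpha\varepsilon))$ |
| Naor et al. (2023) | unlimited | VC dimension $v$ | $\tilde O(v^2/(\alpha\varepsilon^2))$ |
| Stemmer (2024) | unlimited | rectangles | $\tilde O(d/(\alpha\varepsilon^2))$ |
| **Theorem 4.4** | unlimited | rectangles | $\tilde O(d/(\alpha\varepsilon^{3/2}))$ |
| **Theorem 4.5** | unlimited | rectangles, halfspaces | $\Omega(d/(\alpha\varepsilon^{3/2}))$ |
| **Theorem 4.5** | unlimited | infinite Littlestone dimension | $\Omega(1/(\alpha\varepsilon^{3/2}))$ |

*Table 1. Sample complexity of private prediction.*

**Contributions.** We show that everlasting prediction is polynomially more expensive in $1/\varepsilon$ than a single prediction, and we determine its sample complexity for thresholds and rectangles up to logarithmic factors (Table 1).

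The lower bound rests on an inequality for random sequences whose law barely depends on which coordinate is deleted. We prove it by a recursion over buckets of doubling size. The algorithm divides the data near each face of the rectangle into buckets with separate privacy budgets, and charges each query to at most one bucket.

## 2 Problem Statement

Let $\mathcal C$ be a class of functions $c:\mathcal X\to\{0,1\}$, which we identify with subsets of $\mathcal X$. A *predictor* receives $n$ labeled examples. Before each round $t=1,2,\dots$ it selects a hidden hypothesis $h_t$. It then receives a query $x_t$ and answers $h_t(x_t)$.

The predictor is *$(\alpha,\beta)$-accurate* if the following holds for every $c\in\mathcal C$ and every distribution $D$ on $\mathcal X$. When the examples and queries are drawn independently from $D$, and the examples are labeled by $c$,
$$\Pr\big[\,D(h_t\ne c)\le\alpha\ \text{ for all }t\,\big]\ge1-\beta .$$
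It is *$\gamma$-robust* (Stemmer, 2024) if this remains true when each query is *honest*, meaning drawn from $D$, only with probability $\gamma$. The other queries are chosen by an adversary who sees all previous inputs and outputs.

We write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with $X$ and $X'$ exchanged. Two such relations chain to one with parameters $(\varepsilon_1+\varepsilon_2,\ e^{\varepsilon_2}\delta_1+e^{\varepsilon_1}\delta_2)$. A chain of $k$ relations with equal parameters gives $(k\varepsilon,\ ke^{k\varepsilon}\delta)$.

Privacy is defined by a game (Naor et al., 2023). An adversary chooses the training examples and then, adaptively, the queries. At one position, the *challenge*, it submits two alternatives, and the predictor receives one of them. The adversary sees every answer except the answer to a challenge query. The predictor is *$(\varepsilon,\delta)$-private* if, for every adversary and finite horizon, the two possible views satisfy $\approx_{\varepsilon,\delta}$.

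In the variant of Stemmer (2024), one alternative is a blank record. Our upper bound is proved for both definitions. Our lower bound transfers to the variant up to constants, since a replacement is a removal followed by an insertion.

The following informal calculation shows where $\varepsilon^{-2}$ comes from. To predict a threshold, keep $L$ points near it and answer according to the noisy rank of the query among them. An ambiguous query costs about $1/L$ in privacy, so composition allows about $(\varepsilon L)^2$ such queries. They must then supply $L$ replacement points, which requires $L\gtrsim\varepsilon^{-2}$.

**Related work.** Bassily et al. (2018) answer $T$ queries with a sample growing as $\sqrt T$. Yan (2026) obtains polylogarithmic dependence on $T$ for oblivious streams, in the model that protects the training sample.

The closest algorithm to ours is that of Stemmer (2024). We keep its outer structure: boundary points for each face, replacement of those points by ambiguous queries, and phases of growing length. Cutting sorted data into pieces of noisy size was used for threshold queries by Bun et al. (2017). Lemma 4.2 is a version of the Reorder-Slice-Compute analysis of Cohen et al. (2023). Retiring overused data follows Kaplan et al. (2021), and paying only for one designated outcome is the target-charging idea of Cohen & Lyu (2023). We prove the versions that we need.

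Our lower bound uses Ramsey's theorem to make the predictor depend only on the order of its inputs, following Alon et al. (2019). Lemma E.2 can be read as a quantitative, second-moment relative of the theorem of Ryll-Nardzewski (1957) that an infinite sequence with identically distributed subsequences is exchangeable.

## 3 Applications

Our lower bound applies to classes with the following structure.

**Definition 3.1.** A class $\mathcal C$ *contains $d$ independent thresholds* if, for every $N$, there are distinct points $x_0$ and $x_{k,t}$ ($k\in[d]$, $t\in[N]$) such that for every $\theta\in[N]^d$, some $c\in\mathcal C$ satisfies $c(x_0)=1$ and $c(x_{k,t})=\mathbf 1[t\le\theta_k]$.

**Rectangles and halfspaces.** In $\mathbb R^d$, take $x_0=0$ and $x_{k,t}=te_k$. Both the rectangle $\prod_k[0,\theta_k]$ and the halfspace $\{y:\sum_k y_k/\theta_k\le1\}$ give the required labels. Thresholds on the line are the case $d=1$.

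**Online learnability.** A class of Littlestone dimension $m$ contains $\lfloor\log_2m\rfloor$ thresholds (Alon et al., 2019, Theorem 3, due to Shelah and Hodges). Thus, every class of infinite Littlestone dimension satisfies Definition 3.1 with $d=1$.

In contrast, a class of finite Littlestone dimension has an $(\varepsilon,\delta)$-private PAC learner using $O_{\mathcal C}(\log(1/\beta\delta)/(\alpha\varepsilon))$ examples (Bun et al., 2020). Its output can be used to answer all queries. For fixed $\alpha,\beta\le1/100$ and $\delta=\varepsilon^2$, Theorem 4.5 therefore gives a dichotomy as $\varepsilon\to0$. The sample complexity is $O(\varepsilon^{-1}\log(1/\varepsilon))$ if the Littlestone dimension is finite, and $\Omega(\varepsilon^{-3/2})$ otherwise.

## 4 Algorithm and Guarantees

### 4.1 The algorithm

Let $f_1,\dots,f_{2d}$ be the coordinate functions on $\mathbb R^d$ and their negatives. A rectangle has the form $c=\{x:f_k(x)\ge\theta_k\text{ for all }k\}$, and we call $k$ a *face*.

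The algorithm runs in phases $r=1,2,\dots$, with parameters
$$\Lambda_r=\Big\lceil C_2\Big(r+\ln\frac{2d}{\alpha\beta\gamma\varepsilon\delta}\Big)\Big\rceil,\qquad \xi_r=\frac{\varepsilon}{100\Lambda_r},\qquad w_r=\Big\lceil\frac{16\Lambda_r}{\xi_r}\Big\rceil,\qquad K_r=2\Big\lceil\frac{8\Lambda_r}{\sqrt{\xi_r}}\Big\rceil,$$
$$N_r=\lceil C_12^rd\,w_rK_r/\alpha\rceil,\qquad T_r=\lceil2N_{r+1}/\gamma\rceil .$$
The sample size is $n=N_1$, and phase $r$ has $T_r$ rounds. The absolute constant $C_1\ge20$ is fixed in Appendix D. We then choose the absolute constant $C_2\ge 1$ so that
$$16\,dK_r(T_r+3)\,e^{-\Lambda_r}\le\beta\delta\,2^{-r}/20\qquad\text{for all }r.\tag{1}$$
This is possible because the factor multiplying $e^{-\Lambda_r}$ is bounded by a fixed polynomial in $\Lambda_r$ and $2^rd/(\alpha\gamma\varepsilon)$. We omit the subscript $r$ when the phase is clear.

**Buckets.** The subroutine $\mathrm{Slice}(P;k_1,\dots,k_J)$ takes a collection $P$ of records and a list of faces. For $j=1,\dots,J$, it draws $s_j=4w+\mathrm{Lap}(1/\xi)$. It then removes from $P$ the $\max\{0,\lfloor s_j\rfloor\}$ records with the smallest values of $f_{k_j}$, or all records if fewer remain. Ties are broken by arrival order.

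The multiset of removed values is the *bucket* $A_j$. Its *rank function* is $\rho_j(v)=|\{a\in A_j:a\le v\}|$. We call the draw $s_j$ *regular* if $3w\le\lfloor s_j\rfloor\le5w$.

**Rulers.** Each face has a *ruler*. It consists of $K$ buckets sliced consecutively for that face, all initially *active*, and an initially empty *store* of queries. If $I$ is the set of active buckets, the *score* of a value $v$ is
$$\sigma(v)=\Lambda\Big(\frac2{|I|}\sum_{j\in I}\phi(\rho_j(v))-1\Big),\qquad \phi(\rho)=\min\Big\{1,\max\Big\{0,\frac{\rho-w}{w}\Big\}\Big\}.$$
The *load* $R_j$ of bucket $j$ is the largest $i\in[w]$ such that at least $10w+i$ stored queries have a value $v$ with $i\le\rho_j(v)\le3w-i$. If there is no such $i$, then $R_j=0$. Each bucket draws a hidden limit $\omega_j=w/2+\mathrm{Lap}(2/\xi)$ when it is created.

> **Algorithm 1.** Let $P_1$ be the positive training examples. In phase $r$:
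>
> 1. Build all $2d$ rulers by one call to Slice on $P_r$, listing face 1 for $K$ steps, then face 2 for $K$ steps, and so on. Discard the rest of $P_r$ and all earlier rulers. Set $P_{r+1}=\emptyset$.
> 2. In each of the next $T_r$ rounds, on query $x$:
>    - (a) For $k=1,\dots,2d$, compute the score $\sigma$ of $f_k(x)$ in ruler $k$. Draw an *outcome* $z\in\{-1,0,1\}$ with probability proportional to $e^{\sigma z}$. If $z=0$, add $x$ to the store of ruler $k$. If $z\neq1$, answer $0$ and go to (c).
>    - (b) Answer $1$ and add $x$ to $P_{r+1}$.
>    - (c) In every ruler, retire each active bucket $j$ for which $R_j+\mathrm{Lap}(4/\xi)\ge\omega_j$, using fresh noise.
>    - (d) Replace each ruler that has at least $K/2$ retired buckets by a new ruler sliced from its store. Discard the old buckets and the rest of the store.

A blank query skips steps (a) and (b). Outcomes are generated by the inverse distribution function from $2d$ uniform variables drawn before the round. The answer is then a function of $x$ that is fixed before $x$ arrives, and this function is the hypothesis of the round.

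### 4.2 Subroutines and their properties

Two buckets are *adjacent* if their rank functions differ by at most one everywhere. Two tuples of buckets are adjacent if they differ in one position only, and are adjacent there.

**Proposition 4.1.** *The load of a bucket changes by at most one if the bucket is replaced by an adjacent one, or if a query is added to the store. If the draws of a ruler are regular, then each value $v$ satisfies $1\le\rho_j(v)\le3w-1$ for at most one bucket $j$ of that ruler.*

An extra record could shift the contents of every later bucket. The noise in the sizes limits this effect.

**Lemma 4.2.** *Let $\mathcal M$ be a randomized map with $\mathcal M(A)\approx_{3\xi,\zeta}\mathcal M(A')$ for all adjacent tuples $A,A'$. If $P'$ is $P$ with one added record, then for any fixed list of faces,*
$$\mathcal M(\mathrm{Slice}(P))\approx_{\,0.4\varepsilon,\ 12\Lambda\zeta+e^{-\Lambda}}\mathcal M(\mathrm{Slice}(P')).$$

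The next lemma shows that the remainder of the interaction is such a map.

**Lemma 4.3.** *Fix a deterministic adversary, a finite horizon, and the complete state of the interaction just before a call to Slice that follows the challenge. Let $\mathcal M(A)$ be the adversary's view when the call returns the tuple $A$. Then $\mathcal M(A)\approx_{3\xi,\,(T+3)e^{-\Lambda}}\mathcal M(A')$ for all adjacent $A,A'$.*

Step (c) is the AboveThreshold mechanism, and we use its standard guarantee (Dwork & Roth, 2014, Theorem 3.23).

**(AT)** If two fixed finite sequences of loads differ by at most one in every round, then the probability of any given retirement time, or of no retirement, differs between them by a factor of at most $e^\xi$.

### 4.3 Main results: Sample complexity

**Theorem 4.4.** *Let $\alpha,\beta,\delta\in(0,1)$ and $\gamma,\varepsilon\in(0,1]$. Algorithm 1 is an $(\varepsilon,\delta)$-private, $\gamma$-robust, $(\alpha,\beta)$-accurate predictor for axis-aligned rectangles in $\mathbb R^d$, with*
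$$n=O\Big(\frac{d}{\alpha\varepsilon^{3/2}}\,\log^{7/2}\frac{2d}{\alpha\beta\gamma\varepsilon\delta}\Big).$$
*Round $t$ takes a number of arithmetic operations polynomial in $n$ and $t$.*

**Theorem 4.5.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathcal C$ contain $d$ independent thresholds, and let $\alpha,\beta\le1/100$, $\varepsilon\le\varepsilon_0$ and $\delta\le\varepsilon^2$. Every $(\varepsilon,\delta)$-private, $(\alpha,\beta)$-accurate predictor for $\mathcal C$ has*
$$n>\frac{d}{20000\,\alpha\,\varepsilon^{3/2}}.$$

The lower bound assumes neither robustness nor efficiency, and it uses privacy only against non-adaptive adversaries.

### 4.4 Overview of the analysis

For the upper bound, ignore logarithmic factors. A ruler with $L$ points has about $\varepsilon L$ buckets. Changing one bucket moves the score by about $1/L$, and does so only for queries that fall inside that bucket. Each bucket can therefore absorb $(\varepsilon L)^2$ stored queries, and the whole ruler can absorb $(\varepsilon L)^3$. The store can replace the ruler once $(\varepsilon L)^3\ge L$, that is, once $L\ge\varepsilon^{-3/2}$.

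For the lower bound, sort the examples and queries along the line and list the answers in this order. After a Ramsey argument, privacy implies that a bucket of consecutive answers can slide by one position at a cost of $O(\varepsilon)$. Four consecutive buckets of length $\ell\ll1/\varepsilon$ thus have sums that are nearly equidistant in $L^2$. It follows that doubling the length roughly doubles the squared distance between neighboring sums, as it would for independent answers.

At length $1/\varepsilon$, neighboring bucket averages consequently differ by only $O(\sqrt\varepsilon)$. Passing from positive to negative answers then takes $\Omega(\varepsilon^{-1/2})$ buckets, which hold $\Omega(\varepsilon^{-3/2})$ points.

## 5 Conclusion

We have shown that private everlasting prediction of rectangles has sample complexity $\tilde\Theta(d/(\alpha\varepsilon^{3/2}))$, and that no class of infinite Littlestone dimension admits a smaller exponent of $1/\varepsilon$. Our matching upper bound does not cover all VC classes. For a general VC class of infinite Littlestone dimension, the exponent lies between $3/2$ and the value $2$ of Naor et al. (2023). It remains open whether it is always $3/2$.

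# Supplementary Material

## A Proof of Proposition 4.1

Suppose that the load is $i\ge2$. If all ranks move by at most one, the queries with ranks in $[i,3w-i]$ have new ranks in $[i-1,3w-i+1]$. If instead one query is removed, at least $10w+i-1$ of them remain. In both cases the new load is at least $i-1$, which is also trivially true for $i\le1$. Adjacency is symmetric and adding a query cannot decrease the load, so the first claim follows.

For the second claim, let $j<j'$ and suppose that $\rho_{j'}(v)\ge1$. Since $A_{j'}$ is nonempty, $A_j$ received all $\lfloor s_j\rfloor\ge3w$ of its values. Each is at most $\min A_{j'}\le v$. Hence $\rho_j(v)\ge3w$. ∎

## B Proof of Lemma 4.2

We construct a bijection $s\mapsto s'$ between the draws used on $P$ and those used on $P'$, one coordinate at a time. Before each step, the remaining collections $Q$ and $Q'$ will satisfy either $Q'=Q$ or $Q'=Q\cup\{y\}$ for one record $y$.

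If $Q'=Q$, set $s'_j=s_j$. Otherwise, let $u$ be the position of $y$ in $Q'$ under the order used in step $j$, and set
$$s'_j=s_j+\min\{1,\ \xi\max\{0,s_j-u\}\}.$$
This is an increasing, piecewise linear bijection of $\mathbb R$ with slopes in $[1,1+\xi]$.

If $s_j<u$, the two buckets coincide and $y$ remains the extra record. If $s_j\ge u$, or equivalently $s_j'\ge u$, we say that the step is *touched*. The bucket cut from $Q'$ then includes $y$, and there are two cases.

- If $\lfloor s'_j\rfloor=\lfloor s_j\rfloor+1$, the buckets differ by the insertion of $y$, and the remainders become equal.
- If $\lfloor s'_j\rfloor=\lfloor s_j\rfloor$, the buckets differ by one replacement, and the displaced record becomes the extra one. The exception is when $\lfloor s_j\rfloor>|Q|$. Then the buckets differ by an insertion and both remainders are empty.

In either case the buckets are adjacent and the invariant is maintained.

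The remainders become equal whenever $s_j\ge u+1/\xi$, or equivalently $s'_j\ge u+1/\xi+1$. A Laplace variable $S$ of scale $1/\xi$, with any center, satisfies $\Pr[S\ge u+a]\ge e^{-\xi a}\Pr[S\ge u]$ for $a\ge0$. Moreover, $u$ is determined by the earlier coordinates of $s$, and equally by those of $s'$. So whichever of $s$ and $s'$ is drawn from the product Laplace law, each touched step is the last one with conditional probability at least $e^{-2}$. More than $8\Lambda$ steps are touched with probability at most $(1-e^{-2})^{8\Lambda}\le e^{-\Lambda}$.

Consider the draws with at most $8\Lambda$ touched steps. Let $g$ be the joint density of the draws and let $\mathcal J$ be the product of the slopes. Only touched steps contribute to the ratio below, so
$$e^{-8\Lambda\xi}\le g(s')\mathcal J(s)/g(s)\le e^{16\Lambda\xi}.$$
The two tuples are joined by at most $8\Lambda$ adjacencies. Their images under $\mathcal M$ are therefore indistinguishable with parameters $(24\Lambda\xi,\ 8\Lambda e^{24\Lambda\xi}\zeta)$.

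Integrating over these draws, and changing variables one coordinate at a time, gives in both directions the parameters
$$\big(40\Lambda\xi,\ \ 8\Lambda e^{40\Lambda\xi}\zeta+e^{-\Lambda}\big).$$
Finally, $40\Lambda\xi=0.4\varepsilon$ and $8e^{0.4}<12$. ∎

## C Proof of Lemma 4.3

**One outcome.** Write the law of an outcome as $p_\sigma(z)=e^{\sigma z-\psi(\sigma)}$, where $\psi(\sigma)=\ln(1+2\cosh\sigma)$. For $\sigma\ge0$,
$$\psi''(\sigma)=\operatorname{Var}(z)\le\mathbb E(1-z)^2=p_\sigma(0)+4p_\sigma(-1)\le5p_\sigma(0).$$
By symmetry, $\psi''(\sigma)\le5p_\sigma(0)$ also for $\sigma<0$. Since $|\psi'|\le1$, we have $\psi''\le5e\,p_\sigma(0)$ throughout $[\sigma-1,\sigma+1]$.

Set $\kappa=4\Lambda/(wK)$ and $\lambda=\Lambda/\xi$, so that $\lambda\ge1$ and $\lambda\kappa\le1$. If $\Delta=\sigma-\sigma'$ satisfies $|\Delta|\le\kappa$, then
$$\ln\mathbb E_{z\sim p_\sigma}\Big(\frac{p_\sigma(z)}{p_{\sigma'}(z)}\Big)^{\lambda}
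=\psi(\sigma+\lambda\Delta)-\psi(\sigma)+\lambda\big(\psi(\sigma-\Delta)-\psi(\sigma)\big)\le14\lambda^2\kappa^2p_\sigma(0).\tag{2}$$
The inequality follows from Taylor's theorem: the first-order terms cancel, $(\lambda^2+\lambda)/2\le\lambda^2$, and $5e<14$.

**The likelihood ratio.** Let $j$ be the bucket in which $A$ and $A'$ differ. Let the *transcript* consist of all subsequent outcomes, retirement decisions and rounded draws of Slice. It determines the adversary's view, as well as all queries, stores, active sets and buckets other than $j$.

The probability of a transcript is a product with one factor for each draw, one for each outcome, and one for each bucket. The factor of a bucket is the probability, over its own noise, of its retirement decisions on the load sequence that the transcript determines.

Only two kinds of factors differ between $A$ and $A'$. The factor of bucket $j$ changes by at most $e^\xi$, by Proposition 4.1 and (AT). The others belong to outcomes of the ruler containing $j$. Let $\mathcal L$ be the sum of their log-ratios. It suffices to prove that, in the run with $A$,
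$$\Pr[\mathcal L>2\xi]\le(T+3)e^{-\Lambda},$$
since the reverse direction is symmetric.

**Bounding the loss.** Call a round *exposed* if this ruler is consulted, bucket $j$ is active, and the query value satisfies $w\le\rho_j(v)\le2w$. In other rounds the two scores are equal. In exposed rounds they differ by at most $\kappa$, because more than $K/2$ buckets are active.

Let $H$ be the number of exposed rounds with outcome $0$, and let $\bar H$ be the sum of $p_\sigma(0)$ over exposed rounds.

Bucket $j$ uses at most $T+1$ Laplace variables for its limit and its tests. Each has magnitude at least $w/4$ with probability at most $e^{-\Lambda}$. If none does, the bucket retires as soon as $R_j=w$. After $11w$ exposed rounds with outcome $0$ we have $R_j=w$, so in this case $H\le11w$.

As the rounds proceed, both
$$\exp\big((1-e^{-1})\bar H-H\big)\qquad\text{and}\qquad\exp\big(\lambda\mathcal L-14\lambda^2\kappa^2\bar H\big)$$
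are supermartingales starting at 1. For the first, use $\mathbb Ee^{-\mathbf 1[z=0]}=1-(1-e^{-1})p_\sigma(0)$. For the second, use (2). By Markov's inequality, each ends above $e^\Lambda$ with probability at most $e^{-\Lambda}$.

Outside these events, whose total probability is at most $(T+3)e^{-\Lambda}$, we have $\bar H\le(11w+\Lambda)/(1-e^{-1})\le18w$, and so
$$\mathcal L\le\frac\Lambda\lambda+252\lambda\kappa^2w=\xi+252\cdot\frac{16\Lambda}{\xi w}\cdot\frac{\Lambda^2}{K^2}\le2\xi .$$
The last step uses $w\ge16\Lambda/\xi$ and $K^2\ge256\Lambda^2/\xi$. ∎

## D Proof of Theorem 4.4

Since $w_1K_1=O(\Lambda_1^{7/2}\varepsilon^{-3/2})$, the sample size $n=N_1$ is as claimed. The running time is immediate from the description of the algorithm.

### D.1 Privacy

We may assume that the adversary is deterministic. We first compare a challenge query $x$ with a blank, using three experiments.

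- In $\mathsf E_0$, outcomes are drawn for $x$ and then ignored. The view is that of a blank query.
- In $\mathsf E_1$, the query $x$ counts toward the loads if it is stored, but it is withheld from every call to Slice.
- In $\mathsf E_2$, the query $x$ is processed normally.

**Comparing $\mathsf E_0$ and $\mathsf E_1$.** Use the factorization from Appendix C for the transcript of the entire run, including the outcomes for $x$. Given the transcript, the two experiments have the same buckets and scores. Only the factors of buckets whose loads involve $x$ can differ.

If all draws are regular, Proposition 4.1 shows that there is at most one such bucket and that its loads change by at most one. By (AT), the likelihood ratio is then within $e^{\pm\varepsilon/100}$. Phase $r$ has at most $2dK(T+1)$ draws, each irregular with probability at most $e^{-\Lambda}$. By (1), the views satisfy $\approx_{\varepsilon/100,\ \delta/20}$.

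**Comparing $\mathsf E_1$ and $\mathsf E_2$.** The query $x$ enters one store, or enters $P_{r+1}$, or is discarded. Hence it reaches at most one call to Slice. The experiments are identical until that call, and afterwards $x$ has no effect except through the returned buckets.

Condition on the complete state before the call, and apply Lemmas 4.3 and 4.2. The additive parameter is at most $13\Lambda(T+3)e^{-\Lambda}$. By (1) and $\Lambda\le K$, the views satisfy $\approx_{0.4\varepsilon,\ \delta/20}$.

Chaining the two comparisons gives $\approx_{0.41\varepsilon,\ \delta/7}$ between a query and a blank. A training example affects at most the first call to Slice, so the second comparison alone gives the same bound for it. Finally, two arbitrary alternatives are compared through the blank, which gives $\approx_{\varepsilon,\delta}$.

### D.2 Accuracy

We use the following standard bound (Blumer et al., 1989). There is an absolute constant $C_0$ such that, for a family of sets of VC dimension $v$ and an i.i.d. sample of size $N\ge C_0(v\ln(2/a)+\Lambda)/a$, with probability at least $1-e^{-\Lambda}$ every set of mass greater than $a$ contains more than $aN/2$ sample points.

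Differences of two rectangles have VC dimension $O(d)$. For a large enough $C_1$, the bound therefore applies to them with $N=N_r$, $\Lambda=\Lambda_r$ and $a=\alpha2^{-r}$.

Let $S_1$ be the training points. For $r\ge2$, let $S_r$ be the first $N_r$ honest queries from the start of phase $r-1$. Each $S_r$ is an i.i.d. sample from $D$. Consider the following events for each $r$.

1. The bound above holds for $S_r$. If $r\ge2$, all of $S_r$ arrives within phase $r-1$.
2. In phase $r$, all draws are regular, and the noise in every limit and test has magnitude below $w/4$.
3. In phase $r$, all uniform variables lie in $(2e^{-\Lambda},1-2e^{-\Lambda})$.

The arrival condition fails with probability at most $e^{-N_r/4}\le e^{-\Lambda}$, by a Chernoff bound. A union bound shows that the events for $r$ fail with probability at most $16dK(T+3)e^{-\Lambda}$. By (1), they hold for all $r$ with probability at least $1-\beta$, which we now assume. Under event 3, a score of $-\Lambda$ always gives outcome $-1$, and a score of $\Lambda$ always gives outcome $1$.

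**No false positives.** We show by induction that $P_r\subseteq c$ and that all bucket values for face $k$ are at least $\theta_k$. Given this, a point with $f_k(x)<\theta_k$ has all ranks zero in ruler $k$, and so has score $-\Lambda$ there. It is neither stored by that ruler nor answered $1$. This maintains the induction, and shows that every hypothesis vanishes outside $c$.

**Replacing a ruler preserves accuracy.** Call a ruler *full* if each of its buckets received all $\lfloor s_j\rfloor$ values. Suppose that a ruler is full and that its values are at most $u$. Every $v\ge u$ has all ranks at least $3w$, so it has score $\Lambda$ and outcome $1$. In particular, all stored values are below $u$.

By event 2, a bucket retires only if its load is positive. More than $10w$ stored queries then have ranks in $[1,3w-1]$ for that bucket. By Proposition 4.1, these sets of queries are disjoint for different buckets. When $K/2$ buckets have retired, the store thus holds more than $5wK$ queries. The replacement ruler is therefore full, and its values are again at most $u$.

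**The loss between phases.** Let $G_0=c$. If all rulers built at the start of phase $r$ are full, let $u_k$ be the largest value in ruler $k$, and put
$$G_r=G_{r-1}\cap\{x:f_k(x)\ge u_k\text{ for all }k\}.$$
Otherwise, put $G_r=\emptyset$. By the previous step, every hypothesis of phase $r$ equals $1$ on $G_r$.

Consequently, every point of $S_r$ in $G_{r-1}$ belongs to $P_r$. If it also lies outside $G_r$, then it was removed by the first call to Slice in phase $r$. Indeed, if a record survives that call, then all rulers are full and the record satisfies $f_k\ge u_k$ for every $k$.

That call removes at most $10dwK\le\alpha2^{-r}N_r/2$ records. Event 1 now gives $D(G_{r-1}\setminus G_r)\le\alpha2^{-r}$. Every hypothesis of phase $r$ therefore has error at most $D(G_0\setminus G_r)\le\alpha$. ∎

## E Proof of Theorem 4.5

### E.1 Technical Lemmas

Let $Y$ be a random vector in $[-1,1]^M$, and let $Y^{-i}\in[-1,1]^{M-1}$ be $Y$ with coordinate $i$ deleted. We call $Y$ *$(\varepsilon,\delta)$-deletion-invariant* if $Y^{-i}\approx_{\varepsilon,\delta}Y^{-i'}$ for all $i,i'$.

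In this appendix, a *bucket* is an interval $B\subseteq[M]$. We write $Y(B)=\sum_{j\in B}Y_j$ and $\|X\|^2=\mathbb EX^2$.

**Lemma E.1.** *Let $Y$ be $(\varepsilon,\delta)$-deletion-invariant, and let $B,B'$ be disjoint buckets of length $\ell$. Suppose that $\tilde B,\tilde B'$ are obtained from them by $k$ moves, each of which shifts one bucket by one position while keeping the buckets disjoint and inside $[M]$. Then*
$$\|Y(B)-Y(B')\|^2\le e^{k\varepsilon}\big(\|Y(\tilde B)-Y(\tilde B')\|^2+4k\ell^2\delta\big).$$

*Proof.* Consider one move, taking $\{p,\dots,q\}$ to $\{p+1,\dots,q+1\}$. The other bucket avoids $\{p,\dots,q+1\}$. The two buckets before the move occupy the same positions in $Y^{-(q+1)}$ as the two buckets after the move occupy in $Y^{-p}$. The squared differences before and after the move are therefore $(\varepsilon,\delta)$-indistinguishable.

After $k$ moves, they are $(k\varepsilon,ke^{k\varepsilon}\delta)$-indistinguishable. Both lie in $[0,4\ell^2]$, so integrating their tail probabilities proves the claim. ∎

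**Lemma E.2.** *Let $Y$ be $(\varepsilon,\varepsilon^2)$-deletion-invariant, and let $\ell\le1/\varepsilon$ be a power of two. Any two consecutive buckets $B,B'$ of length $\ell$ satisfy*
$$\|Y(B)-Y(B')\|\le8\sqrt\ell .$$

*Proof.* Let $V_m$ be the largest value of $\|Y(B)-Y(B')\|^2$ over consecutive buckets of length $m$. Clearly $V_1\le4$.

Split two consecutive buckets of length $2m$ into four buckets $B_1,\dots,B_4$ of length $m$, and put $d_{ij}=\|Y(B_i)-Y(B_j)\|^2$. Expanding the squares gives
$$\|Y(B_1)+Y(B_2)-Y(B_3)-Y(B_4)\|^2=(d_{13}-d_{12})+(d_{24}-d_{34})+d_{14}+d_{23}.\tag{3}$$
By Lemma E.1,
$$d_{13}\le e^{\varepsilon m}(d_{12}+4m^3\varepsilon^2),\qquad d_{24}\le e^{\varepsilon m}(d_{34}+4m^3\varepsilon^2),\qquad d_{14}\le e^{2\varepsilon m}(d_{23}+8m^3\varepsilon^2).$$
Substituting into (3) and using $d_{12},d_{23},d_{34}\le V_m$, we obtain
$$V_{2m}\le\big(2e^{\varepsilon m}-1+e^{2\varepsilon m}\big)V_m+16e^{2\varepsilon m}m^3\varepsilon^2\le2e^{2\varepsilon m}\big(V_m+8m^3\varepsilon^2\big),$$
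where the second step uses $(e^{\varepsilon m}-1)^2\ge0$. Equivalently,
$$\frac{V_{2m}}{2m}\le e^{2\varepsilon m}\Big(\frac{V_m}m+8m^2\varepsilon^2\Big).$$
Apply this for $m=1,2,4,\dots,\ell/2$. These lengths sum to less than $\ell$, and their squares sum to less than $\ell^2/3$. Hence
$$\frac{V_\ell}{\ell}\le e^{2\varepsilon\ell}\Big(4+\frac83\ell^2\varepsilon^2\Big)\le\frac{20e^2}3<64.\qquad∎$$

### E.2 Constructing the Hard Instance

Suppose that a predictor violates the theorem. Since it can ignore extra examples, we may assume that $n=\lfloor d/(20000\alpha\varepsilon^{3/2})\rfloor$. Set $p=100\alpha\le1$ and $\mu=np/d$. Then
$$\varepsilon^{-3/2}/200-1\le\mu\le\varepsilon^{-3/2}/200.\tag{4}$$
We consider only the first $n$ queries. An *input* thus consists of $n$ labeled training slots and $n$ query slots, filled with points from Definition 3.1.

We say that $x_{k,t}$ has *axis* $k$ and *height* $t$. An input is *generic* if its points other than $x_0$ have distinct heights. The *pattern* of a generic input records the training labels, the slots containing $x_0$, and, for every other slot, its axis and the rank of its height. The number of patterns is finite and does not depend on $N$.

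Let $\eta=\varepsilon^2/5$. A set of $q$ heights, together with a pattern having $q$ points other than $x_0$, specifies an input and hence a distribution of the $n$ answers. Color each $q$-subset of $[N]$ by the list of these distributions over all such patterns. Round the distributions so that there are finitely many colors, and so that equal colors imply total variation distance at most $\eta$ for every pattern.

Apply the finite Ramsey theorem for $q=1,\dots,2n$ in turn. For any $m$ and all sufficiently large $N$, we obtain a set $W\subseteq[N]$ of size $2md$ with the following property.

**(H)** Two generic inputs with heights in $W$ and the same pattern have answer distributions within total variation distance $\eta$.

Split $W$ into consecutive parts $W_1,\dots,W_d$ of size $2m$. Let $D$ output $x_0$ with probability $1-p$. Otherwise, it outputs $x_{k,t}$ with $k$ uniform in $[d]$ and $t$ uniform in $W_k$. Let the target $c$ be positive on the lower half of each $W_k$ on axis $k$, and negative on the upper half.

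By accuracy, each query is both different from $x_0$ and answered incorrectly with probability at most $\alpha+\beta p\le p/50$. So there is an axis $k$ on which the expected number of incorrect answers is at most $\mu/50$. We fix this axis.

Let $a$ and $b$ be the numbers of positive and negative points on axis $k$ among all $2n$ slots. Each is binomial with mean $\mu$. For small $\varepsilon_0$ and large $m\ge2n$, Chebyshev's inequality and (4) show that, with probability at least $0.9$, the input is generic and $a,b\in[0.9\mu,1.1\mu]$.

This event depends only on the multiset of the $2n$ points. We can therefore fix a multiset in the event for which the conditional expected number of incorrect answers on axis $k$ is at most $\mu/45$. Given the multiset, the points are assigned to slots uniformly at random. Let $Z_0\subseteq W_k$ be its set of heights on axis $k$, and let $M=|Z_0|=a+b$.

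For any $M$-subset $Z\subseteq W_k$, consider the following experiment.

1. Replace the points on axis $k$ by those with heights $Z$. Label the lowest $a$ of them $1$ and the others $0$. Keep all other points and labels.
2. Assign the $2n$ points to slots uniformly at random, drop the labels in query slots, and run the predictor.
3. For $j\in[M]$, let $Y^Z_j=0$ if the $j$-th lowest point of $Z$ is in a training slot. Otherwise, let $Y^Z_j=1$ if its answer is $1$, and $Y^Z_j=-1$ if its answer is $0$.

Put $Y=Y^{Z_0}$.

**Lemma E.3.** *The vector $Y$ is $(2\varepsilon,4\varepsilon^2)$-deletion-invariant.*

*Proof.* Since $W_k$ is an interval of $W$, the pattern produced by a given assignment does not depend on $Z$. By (H), every $Y^Z$ is within total variation distance $\eta$ of $Y$.

Fix $i,i'\in[M]$. Take the elements in positions $2,4,\dots,2M-2$ of $W_k$. Form $Z$ by adding the element in position $2i-1$, and form $Z'$ by adding instead the element in position $2i'-1$. The added element has rank $i$ in $Z$ and rank $i'$ in $Z'$. Couple the two experiments so that all common points occupy the same slots.

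For each assignment, the two inputs differ in the slot of the added point and in at most one further training label. To see this, note that the $j$-th common point has rank $j$ or $j+1$, so its label can differ only if $j=a$.

Privacy holds for arbitrary inputs. Applying it twice shows that the answers outside the slot of the added point are $(2\varepsilon,2e^\varepsilon\delta)$-indistinguishable. The vectors $(Y^Z)^{-i}$ and $(Y^{Z'})^{-i'}$ are the same function of these answers and the assignment. Averaging over assignments, they are indistinguishable with the same parameters.

Passing from $Y^Z$ and $Y^{Z'}$ to $Y$ adds $(1+e^{2\varepsilon})\eta$ to the second parameter. For $e^\varepsilon\le3/2$ and $\delta\le\varepsilon^2$, the total is at most $4\varepsilon^2$. ∎

### E.3 Completing the Proof of Theorem 4.5

Let $\ell$ be the largest power of two not exceeding $1/(2\varepsilon)$, so that $\ell>1/(4\varepsilon)$. By (4), we have $\ell\le0.9\mu\le\min\{a,b\}$ when $\varepsilon_0$ is small. Starting between positions $a$ and $a+1$, lay as many consecutive buckets of length $\ell$ as fit in each direction. They cover at least half of each side, and hence at least $0.45\mu$ positions on each side.

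Let $e_j$ be the probability that the $j$-th point of $Z_0$ is a query and is answered incorrectly. By the choice of the multiset, $\sum_je_j\le\mu/45$. Each side therefore has a bucket on which the average of $e_j$ is below $1/20$.

Each point is a query with probability $1/2$, so
$$\mathbb EY_j=\tfrac12-2e_j\quad(j\le a),\qquad\qquad\mathbb EY_j=-\tfrac12+2e_j\quad(j>a).$$
We thus obtain buckets $B^+$ and $B^-$ with $\mathbb EY(B^+)\ge0.4\ell$ and $\mathbb EY(B^-)\le-0.4\ell$.

They are joined by at most $M/\ell$ steps between consecutive buckets. By Lemma E.3 and Lemma E.2, the latter applied with $2\varepsilon$, each step changes the expectation by at most $8\sqrt\ell$. Hence $0.8\ell\le8M/\sqrt\ell$, that is, $M\ge\ell^{3/2}/10$. Since $M\le2.2\mu$,
$$\mu\ge\frac{\ell^{3/2}}{22}>\frac{\varepsilon^{-3/2}}{176},$$
which contradicts (4). ∎
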